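# Testing Unconditional Error Rates without New Observations when the Split Errors Are Jointly Asymptotically Normal

Claude

*Autonomous unpublished manuscript*

## Abstract

The known unbiased estimator of the variance of cross-validation needs a sample more than twice as large as the learning sets. We construct a variance estimator that only refits the algorithm on parts of the given sample. We make three assumptions: a fixed proportion of the sample stays outside each learning set, the errors of any fixed number of splits are jointly asymptotically normal, and the variance of the procedure is not negligible against that of one split. The estimator is then ratio-consistent and gives an asymptotically exact test of equal unconditional error rates. Neither stability of the algorithm nor a linear expansion is assumed.

For the leave-p-out estimator, we replace normality by uniform integrability and two conditions on observable quantities. With bounded fourth moments, relative accuracy $\delta$ asymptotically costs a number of fits polynomial in $1/\delta$. For a learning fraction $\gamma>1/2$, every method that sees only the losses needs $\delta^{-2\gamma/(1-\gamma)}$ fits in the worst case, up to logarithms. We verify the assumptions for high-dimensional ridge regression with Gaussian data and for nearest-neighbour classifiers in fixed dimension, provided the variance is at least of order $1/n$.

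# Chapter 1. Introduction

To compare two learning algorithms by $K$-fold cross-validation, one needs the variance of the estimated difference of error rates. Krautenbacher (2014) expressed this variance by covariances between overlapping splits. He obtained an unbiased estimator when the sample size $n$ and the learning set size $g$ satisfy $n\ge 2g+2$. Cross-validation has $g\ge n/2$, so that estimator requires new observations.

The obstacle is that the sample contains no two disjoint learning sets. Our approach is to observe how the squared difference of two split errors depends on their overlap, and to continue this curve analytically to overlap zero.

Section 1.1 states the assumptions, and Section 1.2 discusses earlier work. Sections 2.1 and 2.2 construct the estimator. Section 2.3 contains the main result, an asymptotically exact test under Assumptions 1–3. Section 2.4 treats leave-p-out under different assumptions, and Section 2.5 bounds the number of fits. Chapter 3 gives two applications.

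## 1.1 Framework

Let $Z=(Z_1,\dots,Z_n)$ be independent with common distribution $P$. For an ordered tuple $L$ of $g\ge1$ distinct indices and $a\notin L$, let $\Gamma(L;a)$ be the loss at $Z_a$ of an algorithm trained on $L$, or the difference of two such losses. The algorithm may depend on the order of $L$ and on a random seed. Each fit receives an independent seed.

We suppose $E\Gamma^2<\infty$ and put $\Theta=E\Gamma$. For a difference of losses, the hypothesis of equal error rates is $H_0:\Theta=0$. The distribution, the sample space and the algorithm may all depend on $n$.

We fix an auxiliary size $m$ with $g<m<n$. The default is $m=g+\lfloor(n-g)/2\rfloor$.

**Definition 1.** A *split* is a pair $s=(L,A)$, where $A$ is a set of at least $m-g$ indices outside $L$. Its *error* is
$$F_s=|A|^{-1}\sum_{a\in A}\Gamma(L;a).$$
Let $v>0$ denote the variance of $F_s$ when $|A|=m-g$.

**Definition 2.** A *CV-like procedure* is a convex combination $T=\sum_s\pi_sF_s$ whose splits and weights do not depend on the data. We write $V=\operatorname{Var}T$. The *leave-p-out estimator* $U$ is the average of $\Gamma(L;a)$ over all $L$, all $a\notin L$ and the seed.

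Hold-out, $K$-fold and repeated $K$-fold cross-validation are CV-like procedures. Random designs are covered by conditioning on the design.

The error on a large test set is an average of errors on test sets of size $m-g$. Hence every $T$ is a convex combination of identically distributed variables of variance $v$, and $V\le v$.

**Assumption 1.** $m/n\to\theta\in(0,1)$.

**Assumption 2.** $\liminf V/v>0$.

**Assumption 3.** For every $r$ and all real $t_1,\dots,t_r$, the variable $W=\sum_{j\le r} t_j(F_{s_j}-\Theta)/\sqrt v$ satisfies
$$Ee^{iW}-e^{-\operatorname{Var}(W)/2}\to0, \tag{1.1}$$
uniformly over the splits $s_1,\dots,s_r$.

**Remark 1.** The variance of a split error has the form $c_1+c_2/|A|$ with $c_1,c_2\ge0$. For $K$-fold cross-validation with the default $m$, nonnegatively correlated fold errors therefore give $V\ge v/(3K)$. Assumption 3 puts no restriction on the covariances of the split errors.

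## 1.2 The problem of the unknown variance

Nadeau and Bengio (2003) and Bengio and Grandvalet (2004) showed that the usual resampling schemes admit no universally unbiased variance estimator that is quadratic in the losses. For samples more than twice the learning set size, unbiased estimators were given by Fuchs et al. (2013), Wang and Lindsay (2014) and Krautenbacher (2014). Xu, Zhu and Shao (2022) proved ratio consistency for kernels of size $o(\sqrt n)$, under further conditions.

Consistent estimation for large learning sets has mainly relied on an approximation by a sum of independent terms. This applies to the subsample theory of Hartigan (1975), the delete-$d$ jackknife of Shao and Wu (1989), and the stability theory of Bayle et al. (2020) and Austern and Zhou (2025). Subsampling (Politis and Romano, 1994) relies instead on a relation between the distributions at different sample sizes.

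Stability can fail for common algorithms. Bayle, Janson and Mackey (2026) show this for comparisons of Lasso fits. Pintelas (2026) shows that the usual standard error is wrong at leading order for high-dimensional ridge regression. He corrects it by a model-specific formula, with the average risk of the fold models as the target. O'Connell and Speiser (2026) prove normality with higher-order variance terms included, which gives a test once a consistent variance estimate is supplied.

We know of no earlier estimator whose consistency follows from normality and non-degeneracy alone. Some assumption is unavoidable, as the next example shows.

**Example 1.** Let the $Z_i$ be Bernoulli$(\lambda/n)$, and let $\Gamma(L;a)$ indicate that all observations in $L$ are zero. For one split and $g/n\to\gamma>0$, we have $V\to e^{-\lambda\gamma}(1-e^{-\lambda\gamma})$. The all-zero sample has positive limiting probability for every $\lambda>0$. Thus no estimator is consistent for all $\lambda$.

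# Chapter 2. Variance Estimation from the Original Sample

## 2.1 The overlap curve

For an $m$-subset $S$, let $h(S)$ be the error of a uniformly random split of $S$ into $g$ ordered learning indices and $m-g$ test indices. Each evaluation uses new randomness. Then $\bar h(S)=E[h(S)\mid Z]$ is a symmetric kernel whose U-statistic is $U$.

**Definition 3.** Let $d_*=\min(m,n-m)$. For $1\le d,t\le d_*$, put
$$D(d)=\tfrac12E\big(h(S)-h(S')\big)^2\quad\text{where }|S\cap S'|=m-d,\qquad G(t)=\frac1m\sum_{d\le t}D(d).$$

**Lemma 1.** Let $p_k(d)=\binom{m-d}{k}/\binom mk$. There are $w_1,\dots,w_m\ge0$ with $\sum_kw_k=v$ such that
$$D(d)=\sum_{k=1}^m w_k\,(1-p_k(d)).$$

*Proof.* Let $\sigma_k^2$ be the total variance of the components of order $k$ in the Hoeffding decomposition of $\bar h$ (Hoeffding, 1948; Karlin and Rinott, 1982). Only components indexed by subsets of $S\cap S'$ contribute to the covariance. Thus $D(d)=v-\sum_k\sigma_k^2p_k(d)$. Since $p_m(d)=0$ for $d\ge1$, we can take $w_k=\sigma_k^2$ for $k<m$ and $w_m=\sigma_m^2+v-\operatorname{Var}\bar h$. ∎

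Each iteration of our method computes three halved squared differences.

1. Draw $d$ uniformly from $\{1,\dots,d_*\}$, and then a uniform pair $S,S'$ with overlap $m-d$. Put $Y=\frac12(h(S)-h(S'))^2$.
2. Define $Y'$ in the same way from two independent uniform $m$-subsets.
3. Let $Y''$ be half the squared difference of two evaluations of $T$ on independently and uniformly permuted data.

**Lemma 2.** $V=v-EY'+EY''$.

*Proof.* In steps 2 and 3, the two terms are independent given $Z$ and have conditional mean $U$. Hence $EY'=v-\operatorname{Var}U$ and $EY''=V-\operatorname{Var}U$. ∎

This is a form of Theorem 3 of Krautenbacher (2014). It leaves $v$ as the only quantity that cannot be estimated by a direct average.

## 2.2 The estimator and its error

Run $B$ iterations, independently given the data, and put
$$\hat G(t)=\frac{d_*}{mB}\sum_{b=1}^BY_b\,1\{d_b\le t\}.$$
Then $E\hat G(t)=G(t)$.

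**Definition 4.** Let $\hat w\in[0,\infty)^m$ minimize
$$\max_{1\le t\le d_*}\Big|\hat G(t)-\frac1m\sum_{d\le t}\sum_{k=1}^m\hat w_k(1-p_k(d))\Big|. \tag{2.1}$$
With bars denoting averages over the iterations, put
$$\hat v=\sum_k\hat w_k,\qquad \hat V=\hat v-\bar Y'+\bar Y''.$$

Problem (2.1) is a linear program without a regularization parameter. Any measurable choice of minimizer will do.

We measure the error of the inputs by
$$\varepsilon=\frac{\max_t|\hat G(t)-G(t)|+|\bar Y'-EY'|+|\bar Y''-EY''|}{v}+\frac{\log m}{m},$$
and we put
$$\omega(a)=\frac2\pi\arcsin\frac{a}{2-a},\qquad 0<a\le1 .$$

**Theorem 1.** Let $0<a<1$ and $d_*\ge am$. The following bounds hold on the event $\varepsilon\le1$, for every algorithm and distribution with $E\Gamma^2<\infty$.

a) For $0<\kappa<\omega(a)$, we have $|\hat V-V|\le C(a,\kappa)\,v\,\varepsilon^\kappa$.

b) For every integer $r\ge1$, we have $|\hat V-V|\le C(a,r)\big(\varepsilon v+\sum_{k>r}w_k/k\big)$.

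*Proof.* By Lemma 2, it suffices to bound $|\hat v-v|$.

Let $\tilde G$ be the fitted curve in (2.1). The true vector $w$ is feasible, so $\max_t|\tilde G(t)-G(t)|\le2\varepsilon v$. Since $1-p_k(d)\ge d/m$,
$$a^2\hat v/2\le\tilde G(d_*)\le3v.$$
Thus $\Delta=\hat w-w$ satisfies $\sum_k|\Delta_k|\le Cv$. Consider the polynomial
$$H(z)=\sum_k\Delta_k\int_z^1(1-u^k)\,du .$$
It satisfies $H'(0)=v-\hat v$, and $|H|\le Cv$ on the closed unit disc.

Appendix A shows that $0\le(1-d/m)^k-p_k(d)\le3/d$. Let $z\in[1-a,1]$ and $t=\lfloor m(1-z)\rfloor$. Comparing the integral of a monotone function with its Riemann sum gives
$$\Big|\frac1m\sum_{d\le t}(1-p_k(d))-\int_z^1(1-u^k)\,du\Big|\le C\,\frac{\log m}{m}$$
uniformly in $k$. Consequently
$$|H(z)|\le C\varepsilon v\qquad\text{for }z\in[1-a,1]. \tag{2.2}$$

a) Let $\omega_z$ be the harmonic measure of the slit $[1-a,1]$ at $z$ in the slit unit disc. The two-constants theorem gives $|H(z)|\le Cv\varepsilon^{\omega_z}$. The classical value at the origin is $\omega_0=\omega(a)$; see Ahlfors (1973, Chapter 3) for both facts. By continuity, $\omega_z\ge\kappa$ on a small circle around zero. Cauchy's estimate on that circle bounds $H'(0)$ as claimed.

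b) Choose $z\in(0,1)$ with $z^{r+2}=1-a$. Let $M_k$ be the mean of $u^k$ over $[z,1]$, so that $0<M_k\le C/k$. Applying (2.2) at the ends of $[z^{j+1},z^j]$ gives
$$\sum_k\Delta_k(1-M_kz^{jk})=O(\varepsilon v),\qquad 0\le j\le r+1.$$
Therefore $\sum_k\Delta_k\{Q(1)-M_kQ(z^k)\}=O(\varepsilon v)$ for every fixed polynomial $Q$ of degree at most $r+1$.

First take $Q(y)=\prod_{l=0}^r(y-z^l)$. For $k>r$, the values $Q(z^k)$ have one sign and are bounded away from zero and infinity. Since $|\Delta_k|\le\Delta_k+2w_k$, we obtain
$$\sum_{k>r}|\Delta_k|M_k\le C\Big(\varepsilon v+\sum_{k>r}w_kM_k\Big).$$
Now take $Q(y)=\prod_{l=1}^r(y-z^l)$. Here $Q(1)\ne0$, so $|\sum_k\Delta_k|$ obeys the same bound. ∎

Part b) shows that the error is linear in $\varepsilon$ when finitely many Hoeffding orders dominate. The estimator does not need to know these orders.

It remains to control $\varepsilon$. We separate the Monte Carlo error from the fluctuation due to the sample. Put $\bar G(t)=E[\hat G(t)\mid Z]$ and
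$$\eta=\frac1v\,E\Big[\max_t|\bar G(t)-G(t)|+|E[Y'\mid Z]-EY'|+|E[Y''\mid Z]-EY''|\Big].$$

**Lemma 3.** With $\mu=E(h(S)-\Theta)^4/v^2$,
$$E\varepsilon\le\eta+C\sqrt{\mu/B}+(\log m)/m.$$
If instead $(h(S)-\Theta)^2/v$ is uniformly integrable and $B,m\to\infty$, then $E\varepsilon\le\eta+o(1)$.

*Proof.* Condition on $Z$, symmetrize with random signs, order the iterations by $d_b$ and apply Doob's inequality. This gives
$$E\max_t|\hat G(t)-\bar G(t)|\le4\sqrt{EY^2/B}.$$
The other two averages satisfy the corresponding bounds. By convexity, $Y$, $Y'$ and $Y''$ have second moments at most $4\mu v^2$.

In the second case, convexity makes $Y/v$, $Y'/v$ and $Y''/v$ uniformly integrable. Apply the same bounds after truncating at a fixed level, and then let the level tend to infinity. ∎

## 2.3 An asymptotically exact test

We now show that normality forces $\eta\to0$, so that a single sample reveals the overlap curve.

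**Lemma 4.** Under Assumption 3, the variables $(T-\Theta)^2/v$ are uniformly integrable over all $n$ and all CV-like procedures. Moreover, (1.1) holds uniformly when the split errors are replaced by CV-like procedures evaluated with independent seeds.

*Proof.* A standardized split error with $m-g$ test points has variance one and converges in distribution to $N(0,1)$. Its square is therefore uniformly integrable. Jensen's inequality for $x\mapsto(x^2-M)_+$ passes this property to convex combinations.

Now draw $R$ terms of $T$ independently with probabilities $\pi_s$. Their average has mean squared distance at most $v/R$ from $T$, so some fixed choice of terms has this property (Maurey's sampling argument). Replace each procedure by such an average. This changes both terms of (1.1) by $O(R^{-1/2})$. The new variable involves at most $rR$ fits, with coefficients in a fixed finite set, so Assumption 3 applies. Let $n\to\infty$ and then $R\to\infty$. ∎

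**Lemma 5.** Under Assumptions 1 and 3, $\eta\to0$.

*Proof.* Each of $Y,Y',Y''$ equals $vX^2/2$, where $X=(T_1-T_2)/\sqrt v$. Here $T_1,T_2$ are CV-like procedures determined by a random index configuration $I$. The configuration is independent of the data, and its law is invariant under permutations of $\{1,\dots,n\}$.

*Step 1: two iterations are almost uncorrelated.* Put $f_I=E[X\mid Z,I]\in L^2(P^n)$ and $\mathcal C=E[f_I\otimes f_I]$. This positive operator has trace at most 4 and commutes with permutations of the observations.

Every split error has the same inner product with a given symmetric function of $Z$. Hence $f_I$ is orthogonal to all symmetric functions. For large $n$, each loss ignores at least two observations, so $f_I$ is also orthogonal to all antisymmetric functions.

An eigenspace of $\mathcal C$ with positive eigenvalue therefore contains neither the trivial nor the sign representation of the symmetric group. For $n\ge5$, all other irreducible representations have dimension at least $n-1$. Every eigenvalue is thus at most $4/(n-1)$. For independent configurations $I_1,I_2$, it follows that
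$$E\langle f_{I_1},f_{I_2}\rangle^2=\operatorname{tr}\mathcal C^2\le16/(n-1). \tag{2.3}$$
This multiplicity argument is familiar from quasirandom groups (Gowers, 2008).

*Step 2: conditional moments concentrate.* Let $\chi=\chi(I)\in[0,1]$ and $\sigma_I^2=\operatorname{Var}(X\mid I)$. Let $X_1,X_2$ come from two iterations. Given $I_1,I_2$, their covariance is the inner product in (2.3). For fixed real $s$, Lemma 4 and (2.3) give
$$
\begin{aligned}
E\big|E[\chi e^{isX}\mid Z]\big|^2
&=E\big[\chi(I_1)\chi(I_2)e^{is(X_1-X_2)}\big]\\
&=\big(E[\chi e^{-s^2\sigma_I^2/2}]\big)^2+o(1)
=\big|E[\chi e^{isX}]\big|^2+o(1),
\end{aligned}
$$
uniformly in $\chi$. So the variance of $E[\chi\cos(sX)\mid Z]$ tends to zero.

By uniform integrability, $2(1-\cos sX)/s^2\to X^2$ in $L^1$ as $s\to0$, uniformly in $n$. Hence
$$\sup_\chi E\big|E[\chi X^2\mid Z]-E[\chi X^2]\big|\to0.$$

*Step 3: uniformity in $t$.* The choice $\chi=1$ handles $Y'$ and $Y''$. The choice $\chi=1\{d\le t\}$ gives $\max_tE|\bar G(t)-G(t)|=o(v)$. Both curves are nondecreasing, and each increment of $G$ is at most $v/m$. The maximal deviation therefore exceeds the deviation on a regular grid of $R$ points by at most $O(v/R+v/m)$. Let $n\to\infty$ and then $R\to\infty$. ∎

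**Theorem 2.** Let $T$ be a sequence of CV-like procedures, and suppose Assumptions 1–3 hold. If $B\to\infty$ at any rate, then
$$\frac{\hat V}{V}\xrightarrow{P}1\qquad\text{and}\qquad\frac{T-\Theta}{\sqrt{\hat V}}\xrightarrow{D}N(0,1).$$

*Proof.* Lemmas 3–5 give $E\varepsilon\to0$. By Assumption 1, $d_*/m$ stays away from zero, so Theorem 1 gives $\hat V-V=o_P(v)$. Assumption 2 turns this into ratio consistency.

Along any subsequence on which $V/v$ converges, its limit is positive, and Lemma 4 gives $(T-\Theta)/\sqrt V\to N(0,1)$. Slutsky's lemma completes the proof. ∎

**Conclusion 1.** Under the conditions of Theorem 2, the interval $T\pm z_{1-\alpha/2}\max(\hat V,0)^{1/2}$ has asymptotic coverage $1-\alpha$ for $\Theta$. The corresponding test of $H_0$ has asymptotic size $\alpha$. Its power differs by $o(1)$ from that of the $z$-test with known $V$. This includes $K$-fold cross-validation on the full sample, for every fixed $K$.

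## 2.4 Leave-p-out without the normality assumption

Lemma 5 has a partial converse. If the observed overlap curve is asymptotically deterministic and no observation dominates, then the leave-p-out estimator is normal. Let $U^{(-i)}$ be that estimator computed without $Z_i$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $(h(S)-\Theta)^2/v$ is uniformly integrable, and
$$E\max_t|\bar G(t)-G(t)|=o(v),\qquad \max_i|U^{(-i)}-U|=o_P(\sqrt v). \tag{2.4}$$
If $E(T-U)^2=o(v)$ and $B\to\infty$, then both conclusions of Theorem 2 hold.

*Proof.* Normalize so that $\Theta=0$ and $v=1$. For the proof only, extend the sample to an infinite sequence. Let $U_N$ be the U-statistic of $\bar h$ on its first $N$ terms. Fix an integer $M>1$ and consider $n\le N\le Mn$.

*Step 1: decomposition on $m$-subsets.* The functions on $m$-subsets of $\{1,\dots,N\}$ decompose orthogonally into inequivalent irreducible spaces $\mathcal V_0,\mathcal V_1,\dots$. The space $\mathcal V_j$ is spanned by the products
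$$\prod_{l\le j}\big(1\{a_l\in S\}-1\{b_l\in S\}\big)$$
with $2j$ distinct indices (see Filmus, 2016). Given the data, let $\Lambda_j$ be the mean square of the component of $S\mapsto\bar h(S)$ in $\mathcal V_j$. Then $\sum_jE\Lambda_j\le1$.

The operator that exchanges $d$ random elements of $S$ for $d$ random outside elements acts on $\mathcal V_j$ by a scalar $\rho_j(d)$. Evaluate it at a set containing all $a_l$ and no $b_l$. This gives
$$\rho_j(d)=E\prod_{l\le j}(1-R_l-A_l),$$
where $R_l$ indicates the removal of $a_l$ and $A_l$ the addition of $b_l$.

Suppose $d/m\to\alpha\in(0,1)$ and $d/(N-m)\to\beta$. Then $\rho_j(d)\to(1-\alpha-\beta)^j$ for fixed $j$. The product vanishes unless $R_l=A_l$ for all $l$, so
$$\limsup_n\ \sup_{j\ge J}|\rho_j(d)|\le\{\alpha\beta+(1-\alpha)(1-\beta)\}^J. \tag{2.5}$$
The expression in braces is less than one.

*Step 2: concentration at every $N$.* Let $\xi$ be a symmetric function of $Z_1,\dots,Z_N$ with $|\xi|\le1$. Put $c=\operatorname{Cov}(\xi,h(S)^2)$ and $c_j=\operatorname{Cov}(\xi,\Lambda_j)$. Then $|c|\le2$ and $\sum_j|c_j|\le2$. Exchangeability gives
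$$\operatorname{Cov}(\xi,\bar G(t))=\frac1m\sum_{d\le t}\Big(c-\sum_jc_j\rho_j(d)\Big).$$
By (2.4), the left side tends to zero uniformly in $t$.

Take any sequence of choices of $N$ and $\xi$. Pass to a subsequence on which $m/N\to\theta'$, $c\to c^*$ and $c_j\to c_j^*$ for all $j$. By (2.5) and bounded convergence, the continuous function
$$\alpha\mapsto c^*-\sum_jc_j^*\Big(1-\frac{\alpha}{1-\theta'}\Big)^j$$
has integral zero over every subinterval of $(0,\lim d_*/m)$. The identity theorem for power series gives $c^*=c_0^*$ and $c_j^*=0$ for $j\ge1$.

We use this twice. First take $N=n$ and $\xi=\operatorname{sign}(E[Y'\mid Z]-EY')$. Then
$$E|E[Y'\mid Z]-EY'|=c-c_0\to0.$$
Also $EY''=E(T-U)^2\to0$. Hence $\eta\to0$, and $\hat V/V\to1$ in probability by Lemma 3 and Theorem 1.

Second, take $\xi=\operatorname{sign}(\Lambda_1-E\Lambda_1)$. This gives
$$\max_{n\le N\le Mn}E|\Lambda_1-E\Lambda_1|\to0. \tag{2.6}$$

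*Step 3: normality.* Following Loynes (1970), we treat $U_N$ as a reverse martingale. Put $J_N=\sum_{i\le N}(U_N^{(-i)}-U_N)^2$. Given the unordered first $N$ observations and all later ones, $U_{N-1}-U_N$ has mean zero and variance $J_N/N$.

Write the component in $\mathcal V_1$ as $\sum_{i\in S}e_i$ with $\sum_ie_i=0$. Then
$$\Lambda_1=\frac{m(N-m)}{N(N-1)}\sum_ie_i^2,\qquad U_N^{(-i)}-U_N=-\frac{m\,e_i}{N-1}.$$
Thus $J_N=mN\Lambda_1/\{(N-1)(N-m)\}$, and the factor in front of $\Lambda_1$ is bounded. By (2.6), the sum of conditional variances $\sum_{n<N\le Mn}J_N/N$ differs from its mean by $o_P(1)$.

For the Lindeberg condition, note that $U_N-U_{N-1}$ is $n/N$ times an average of variables distributed as $U_n-U_{n-1}$. The average runs over the $n$-subsets containing index $N$. For $\tau>0$, Jensen's inequality gives
$$
\begin{aligned}
\sum_{N>n}E\big((U_N-U_{N-1})^2-\tau^2\big)_+
&\le n\,E\big((U_n-U_{n-1})^2-\tau^2\big)_+\\
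&\le E\big[J_n\,1\{\max_i|U^{(-i)}-U|>\tau\}\big].
\end{aligned}
$$
The variable $J_n$ is at most a constant times the average of $\bar h(S)^2$, so it is uniformly integrable. The last expression therefore tends to zero by (2.4).

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now applies to $U_n-U_{Mn}$, along every subsequence on which its variance converges. Finally, $\operatorname{Var}U_{Mn}\le m/(Mn)\le1/M$. Let $M\to\infty$, and use $E(T-U)^2\to0$ and Assumption 2. ∎

## 2.5 The number of fits

For $K$-fold cross-validation, one iteration takes $2K+4$ fits of each algorithm. Theorem 1, Lemmas 3 and 5, and Markov's inequality give the following bound.

**Conclusion 2.** Suppose Assumptions 1–3 hold and $\mu$ is bounded. Let $0<\kappa<\omega(\min\{1,(1-\theta)/\theta\})$ and $\alpha>0$. There is a constant $C$ such that, for every $\delta\in(0,1)$, taking $B\ge C\delta^{-2/\kappa}$ iterations gives
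$$\limsup_nP(|\hat V/V-1|>\delta)\le\alpha.$$

For $\theta\le1/2$, the exponent is arbitrarily close to the Monte Carlo exponent 2. Once the learning fraction exceeds one half, a larger exponent is unavoidable in the following sense.

**Definition 5.** A *method with $B$ fits* chooses at most $B$ learning tuples of size $g$ from the sample, possibly adaptively and at random. For each tuple it sees the losses at all remaining observations. It sees nothing else of the data, and it returns an estimate $\tilde V$.

**Theorem 4.** Suppose Assumption 1 holds and $g/n\to\gamma\in(1/2,1)$. Fix the splits and weights of $T$. There are $c,\delta_0>0$, depending only on $\gamma$, with the following property. If $0<\delta<\delta_0$ and
$$B\le c\,\big(\delta\log^2(1/\delta)\big)^{-2\gamma/(1-\gamma)},$$
then every sequence of methods with $B$ fits has $P(|\tilde V/V-1|>\delta)>1/3$ for all large $n$, for some sequence of distributions and real-valued randomized kernels $\Gamma$. That sequence satisfies Assumptions 2 and 3 and has $\mu\le4$.

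*Proof.* The first step adapts a complex-analytic construction from population recovery (Polyanskiy, Suresh and Wu, 2017). Write $\gamma_n=g/n$ and $\beta_n=g/(n-g)$.

*Step 1: two covariance functions.* For $\lambda\ge1$, put
$$\Psi(u)=c_0\lambda^{-2}(1-u)^4\exp\Big(-\lambda\frac{1+u}{1-u}\Big),\qquad\Psi(1)=0.$$
Choose the absolute constant $c_0>0$ so that $|\Psi|$, $|\Psi'|$ and $|\Psi''|$ are each at most one tenth of the modulus of the exponential factor on the unit disc.

That modulus is at most 1 there. It is at most $e^{-\lambda\beta_n}$ when $u=\gamma_n+(1-\gamma_n)x$ with $|x|<1$. By Cauchy's estimates, the $j$th Taylor coefficient of $\Psi$ is bounded in absolute value by $\frac12(j+1)^{-2}$ in the variable $u$, and by $\frac12e^{-\lambda\beta_n}(j+1)^{-2}$ in the variable $x$.

Put $C_0(u)=\sum_{k\ge0}u^k/(k+1)^2$ and $C_1=C_0+\Psi$. Both have positive coefficients in $u$. The $j$th coefficient of $C_0$ in $x$ is
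$$\sum_{k\ge j}\binom kj\frac{\gamma_n^{k-j}(1-\gamma_n)^j}{(k+1)^2}\ \ge\ \frac{1-\gamma_n}{(j+1)^2},$$
by Jensen's inequality for the negative binomial distribution.

For $g$-subsets $S,S'$ and $u=|S\cap S'|/g$, the number $x$ is the correlation of their indicator vectors. All powers of $x$ are therefore positive semidefinite kernels. In the semidefinite order on $g$-subsets,
$$-\epsilon C_0\preceq\Psi\preceq\epsilon C_0,\qquad\epsilon=e^{-\lambda\beta_n}/(1-\gamma_n). \tag{2.7}$$

*Step 2: indistinguishability.* In model $i\in\{0,1\}$, let a fit on $S$ return $\Phi(S)+\zeta$. Here $\Phi$ is a centred Gaussian process with covariance $C_i$, and $\zeta$ is a new standard normal variable for each fit.

Condition on the method's own randomness, and assume it makes exactly $B$ fits. The density of the responses is the normal density with the covariance matrix $\Sigma_i$ of the sets actually chosen. Let $\Sigma_0=RR^\top$ be the Cholesky factorization. Put $\mathcal E=R^{-1}(\Sigma_1-\Sigma_0)R^{-\top}$, so that $\|\mathcal E\|\le\epsilon$ by (2.7).

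Let $\xi$ be $R^{-1}$ times the response vector. In model 0 its coordinates are the standardized innovations, which are independent standard normal variables. The entry $\mathcal E_{bb'}$ is known before response $\max(b,b')$. Hence $E_0[\operatorname{tr}\mathcal E-\xi^\top\mathcal E\xi]=0$.

For $\epsilon\le1/2$, we have $\log\det(I+\mathcal E)\le\operatorname{tr}\mathcal E$ and $(I+\mathcal E)^{-1}-I\preceq-\mathcal E+2\epsilon^2I$. The Kullback–Leibler divergence is therefore
$$\tfrac12E_0\big[\log\det(I+\mathcal E)+\xi^\top\{(I+\mathcal E)^{-1}-I\}\xi\big]\le B\epsilon^2.$$
If $B\epsilon^2\le1/50$, Pinsker's inequality bounds the total variation distance by $1/10$.

*Step 3: realization by kernels.* For $j\ge1$, the power $l^j$ is a nonnegative combination of the binomial coefficients $\binom lk$, $k\ge1$. We can thus write
$$C_i(l/g)-C_i(0)=\sum_{k=1}^gs_{ik}^2\binom lk,\qquad 0\le l\le g.$$
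Let each observation consist of $q$ independent fair signs, and put
$$\Gamma_i(L;a)=\Theta+\sum_{\emptyset\ne J\subset L}s_{i,|J|}\,X_J+\zeta,\qquad X_J=q^{-1/2}\sum_{l=1}^q\prod_{j\in J}Z_{jl}.$$
The $X_J$ are orthonormal. For fixed $n$, they converge jointly to independent standard normals as $q\to\infty$. With the prior $\Theta\sim N(0,C_i(0))$, the limit is model $i$.

Because of the noise $\zeta$, the conditional probability of any event concerning the responses is Lipschitz in $(X_J)$, uniformly over methods and events. Choose $q=q(n)$ so large that both response laws are within $1/20$ of their limits in total variation. They are then within $1/5$ of each other. By Lyapunov's theorem and convergence of fourth moments, increasing $q(n)$ also ensures Assumption 3 and $\mu\le4$.

*Step 4: separation of the variances.* Let $u_{ss'}$ be the overlap of the learning sets of $s$ and $s'$, divided by $g$. For every $\Theta$,
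$$V_i=\sum_{s,s'}\pi_s\pi_{s'}\{C_i(u_{ss'})-C_i(0)\}+\sum_s\pi_s^2.$$
The coefficient of $u$ in $C_i$ is at least $1/8$, and $\sum_{s,s'}\pi_s\pi_{s'}u_{ss'}\ge\gamma_n$. Hence $\gamma_n/8\le V_i\le v\le2$, which gives Assumption 2. Moreover,
$$|V_1-V_0|\ge c_0\lambda^{-2}e^{-\lambda}-e^{-\lambda\beta_n}.$$

Choose $\lambda$ by $e^{-\lambda}=6c_0^{-1}\delta\log^2(1/\delta)$. Since $\beta_n\to\gamma/(1-\gamma)>1$, the last bound is at least $5\delta$ for small $\delta$ and large $n$. The intervals $[(1-\delta)V_i,(1+\delta)V_i]$ are then disjoint. For a suitable $c$, the assumed bound on $B$ gives $B\epsilon^2\le1/50$.

Success with probability at least $2/3$, for both $i$ and all $\Theta$, would force a total variation distance of at least $1/3$. This contradicts Step 3. ∎

**Remark 2.** For $K$-fold cross-validation with $K\ge3$, the lower exponent is $2(K-1)$. As $\theta$ approaches $1-1/K$, the upper exponent of Conclusion 2 approaches $\pi/\arcsin(1/(2K-3))\le\pi(2K-3)$. The two agree up to a constant factor, but we have not determined the exact exponent.

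# Chapter 3. Application to Two Learning Algorithms

Throughout this chapter, $g/n\to\gamma\in(0,1)$, $m$ has its default value, and $T$ is a CV-like procedure with
$$\liminf nV>0. \tag{3.1}$$
In each application we show that $v=O(1/n)$. Together with (3.1) and $V\le v$, this gives $v\asymp1/n$ and Assumption 2. We then verify Assumption 3.

## 3.1 High-dimensional ridge regression

**Theorem 5.** Let $Z_i=(x_i,y_i)$ be centred Gaussian vectors of dimension $O(n)$ whose covariance matrix has bounded operator norm. Let $\Gamma$ be the squared prediction error of
$$\hat\beta_L=(g^{-1}X_L^\top X_L+\lambda I)^{-1}g^{-1}X_L^\top y_L,$$
or the difference of two such errors with different penalties or covariate sets. Suppose the covariate sets and penalties are deterministic, and the penalties are bounded away from zero. Under (3.1) and $B\to\infty$, the conclusions of Theorem 2 hold.

*Proof.* Write the data matrix as $\mathsf N\S^{1/2}$, where $\S$ is the covariance matrix and $\mathsf N$ has independent standard normal entries. Put $M=\mathsf N\S^{1/2}/\sqrt n$. All moments of the operator norm $\|M\|$ are bounded.

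A split error is built from submatrices of $M$ by a fixed number of sums, products, transposes and resolvents. The scalar factors are bounded, and the resolvents have norm at most $1/\lambda$. For $j=1,2$, its $j$th derivative in a direction $H$ is therefore at most $C(1+\|M\|)^C\|H\|^j$ in absolute value.

The operator norm is at most the Frobenius norm. As a function of $\mathsf N$, the split error thus satisfies
$$(E\|\nabla F_s\|^4)^{1/4}=O(n^{-1/2}),\qquad(E\|\nabla^2F_s\|_{\rm op}^4)^{1/4}=O(n^{-1}),$$
uniformly in $s$. The Gaussian Poincaré inequality gives $v=O(1/n)$.

Let $W$ be a $C^2$ function of a standard normal vector with finite fourth moment. By Chatterjee (2009, Theorem 2.2), its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,(E\|\nabla W\|^4)^{1/4}(E\|\nabla^2W\|_{\rm op}^4)^{1/4}/\operatorname{Var}W.$$
For $W$ as in Assumption 3, this is $O(n^{-1/2}/\operatorname{Var}W)$. The absolute value of the left side of (1.1) is also at most $\operatorname{Var}W$. The smaller of the two bounds is $O(n^{-1/4})$. ∎

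## 3.2 Nearest-neighbour classifiers

**Theorem 6.** Let the features have a density in a Euclidean space of fixed dimension, and let the binary labels have an arbitrary conditional distribution. Let $\Gamma$ be the misclassification loss of the $k$-nearest-neighbour rule with fixed odd $k$, or the difference of two such losses. Under (3.1) and $B\to\infty$, the conclusions of Theorem 2 hold.

*Proof.* We use Stone's lemma: in the absence of ties, a point is among the $l$ nearest neighbours of at most $Cl$ other points (Devroye, Györfi and Lugosi, 1996, Corollary 11.1).

*Variance.* By this lemma and exchangeability, a given learning point is among the $k$ nearest neighbours of both of two independent test points with probability $O(n^{-2})$. Replacing that point therefore changes the conditional error rate by $O(1/n)$ in $L^2$. By the Efron–Stein inequality, the conditional error rate has variance $O(1/n)$. Adding the test noise gives $v=O(1/n)$.

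*Localization.* We follow the interaction argument of Chatterjee (2008). Let $l=\lceil\log^2n\rceil$. The indices of the $l$ nearest neighbours of a point in the full sample form a uniform random subset of the other indices. Except with probability $O(e^{-cl})$, at least $k$ of them belong to a given learning set.

Replace the loss by zero when this fails. This changes the variable $W$ of Assumption 3 by $o(1)$ in $L^2$. Up to a constant, $W$ is now a sum of $n$ terms of size $O(n^{-1/2})$. Each term is determined by the indices and values of one point and its $l$ nearest neighbours.

Let $Z'$ be an independent copy of $Z$, and let $\Delta_i$ denote the change on replacing $Z_i$ by $Z_i'$. Stone's lemma gives $|\Delta_iW|\le Cl/\sqrt n$.

In the pooled sample $(Z,Z')$, call a point together with its $4l$ nearest neighbours a *cell*. Except with probability $O(ne^{-cl})$, every cell contains at least $l+2$ points of $Z$ besides its centre. The cell then contains the $l$ nearest neighbours of its centre after any two replacements.

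On this event, $\Delta_i\Delta_jW=0$ for $i\ne j$, unless some cell meets both $\{Z_i,Z_i'\}$ and $\{Z_j,Z_j'\}$. For each $j$, Stone's lemma leaves $O(l^2)$ such indices $i$. Hence
$$\Big\|\sum_{i\ne j}|\Delta_i\Delta_jW|\Big\|_2\le Cl^3/\sqrt n. \tag{3.2}$$

*Normality.* The martingale differences of $W$ are $e_i=E[\Delta_iW\mid Z_1,\dots,Z_i]$, with $|e_i|\le Cl/\sqrt n$. We have $\Delta_je_i=0$ for $i<j$, and
$$\Delta_je_i=E[\Delta_j\Delta_iW\mid Z_1,\dots,Z_i,Z_j']\qquad\text{for }i>j.$$
For nonnegative $X_i$ and a filtration $(\mathcal F_i)$, the dual form of Doob's inequality states that $\|\sum_iE[X_i\mid\mathcal F_i]\|_2\le2\|\sum_iX_i\|_2$. With (3.2), it gives $\|\Delta_j\sum_ie_i^2\|_2\le Cl^4/n$.

By the Efron–Stein inequality, $\operatorname{Var}(\sum_ie_i^2)\le Cl^8/n\to0$. Since also $\max_i|e_i|\to0$ uniformly, the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives (1.1). All bounds are uniform over the splits. ∎

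# Chapter 4. Summary

We asked whether the variance of cross-validation can be estimated well enough for a test when the sample does not contain two disjoint learning sets. Under Assumptions 1–3 it can. Joint normality makes the overlap curve observable from one sample, and the nonnegative Hoeffding variances determine its continuation to overlap zero. The same estimator serves both applications of Chapter 3, without a variance formula for either algorithm.

The boundary $g/n=1/2$ remains important for the computational cost. Beyond it, methods that see only the losses cannot attain the usual Monte Carlo rate for all kernels. The worst-case cost for ten folds is very large, and we make no claim about accuracy at practical sample sizes.

The results concern the unconditional error rate at learning set size $g$. They do not cover leave-one-out cross-validation or procedures with non-normal limits.

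# Appendix A. An auxiliary inequality

We prove that $0\le u^k-p_k(d)\le3/d$, where $u=1-d/m$. The cases $k=1$ and $d=m$ are immediate. Otherwise,
$$p_k(d)=u^k\prod_{i=0}^{k-1}\Big(1-\frac{id}{(m-d)(m-i)}\Big)_+,$$
which gives the lower bound. If $k>m/2$, then $u^k\le e^{-d/2}\le1/d$. If $2\le k\le m/2$, then with $y=kd/m$,
$$u^k-p_k(d)\le\frac{k^2d}{m^2}\,u^{k-1}\le\frac{y^2e^{-y/2}}{d}\le\frac3d.$$
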